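# A Strategic Buyer Can Be Exponentially Easier than a Truthful One in Repeated Contextual Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who repeatedly posts prices to one buyer. The buyer's valuation is an unknown function of a random context, and he maximizes his $\gamma$-discounted surplus. His foresight is usually treated as an obstacle to learning. We show that the seller can use it to get far below the lower bounds for truthful buyers. For every fixed $\gamma\in(0,1)$ and every valuation class of finite pseudo-dimension, continuous or not, we obtain regret $O(\log^3T)$, while a truthful buyer forces $\Omega(\sqrt T)$ on very simple classes. For classes with finitely many possible values, we characterize the minimax regret by metric entropy, up to logarithms. For Lipschitz valuations in dimension $d$, the minimax regret is $\tilde\Theta((T/\tau)^{d/(d+1)}+\tau)$, where $\tau=1/(1-\gamma)$. For a suitably patient buyer, this is below $\sqrt T$ in every dimension.

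## 1. Introduction

An ad exchange that has only one bidder for an impression is in effect posting a price. It meets the same advertiser many times, and his value depends on the features of each impression. The exchange would like to learn this dependence from his purchases. The advertiser knows that today's decisions affect tomorrow's prices, and he acts accordingly (Amin et al., 2013; 2014).

Drutsa (2020) asked what a seller can achieve if she does not know the buyer's valuation model. He assumed only that the valuation is Lipschitz, obtained regret $O(T^{d/(d+1)})$, and inferred optimality from a lower bound for truthful buyers (Mao et al., 2018). He left open the case of valuations with jumps at unknown positions, and suggested that it might admit no sublinear regret.

That approach reflects a common view: a strategic buyer should be made to behave truthfully, and the truthful rate is the best one can hope for. However, a truthful buyer's decision depends on his valuation at one point. A strategic buyer's decision depends on the whole function, because he cares about goods that have not arrived yet. *Can the seller make him tell her how to price those goods, using only posted prices?*

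We show that she can. The table summarizes the results for independent random contexts. Here $\Psi(T)=\inf_\varepsilon\{H(\varepsilon)+\varepsilon T\}$, where $H$ is the metric entropy of the class. In the first two rows, $\gamma\in(0,1)$ is fixed.

| Valuation class | Truthful buyer | Strategic buyer |
|---|---|---|
| Finite pseudo-dimension | $\Omega(\sqrt T)$ for some classes | $O(\log^3T)$ for all classes (Th. 1) |
| Finitely many values | can be $\Omega(\sqrt T)$ when $\Psi(T)=O(\log T)$ | $\Psi(T)$ up to logarithms (Th. 3) |
| Lipschitz on $[0,1]^d$ | $\tilde\Theta(T^{d/(d+1)})$ | $\tilde\Theta((T/\tau)^{d/(d+1)}+\tau)$ (Th. 4) |

The main contribution is Th. 1. It yields a single algorithm with polylogarithmic regret for every decision tree, ReLU network or other semialgebraic valuation. That algorithm knows neither the model, the jump positions, the context distribution, the discount nor the horizon (Cor. 1). Since truthful lower bounds cannot be borrowed, we also prove an entropy lower bound directly for strategic buyers (Th. 2). The exponential gap persists for worst-case context sequences, and it has a computational counterpart (Sec. 6).

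Th. 1 rests on two instruments:

- A *carrier* is a rule that often prices the good very close to its value. It makes the buyer almost indifferent, so he can use his decisions to send a message.
- A *coupon* is a small random discount that depends on the pricing policy named in the message. Its worth to the buyer is essentially proportional to the seller's revenue from that policy.

Together they lead the buyer to name a policy that is nearly optimal for the seller.

## 2. Setup of Repeated Contextual Auctions

A seller (she) offers one good per round to a buyer (he) for $T$ rounds. The contexts $x_t$ are drawn independently from a distribution $D$ on a set $\mathbb X$. The buyer has a private valuation $v:\mathbb X\to[0,1]$ from a class $\mathcal F$. In round $t$, both observe $x_t$. The seller may toss fresh public coins, and she posts a price $p_t\ge0$. The buyer accepts ($a_t=1$) or rejects ($a_t=0$). There is no other communication.

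The seller commits to her algorithm $\mathcal A$ in advance. The buyer knows $\mathcal A$, $v$, $D$ and the horizon. After every history, he maximizes
$$\mathbb E\sum_{s\ge t}\gamma^{s-t}a_s(v(x_s)-p_s),\qquad \gamma\in[0,1).$$
We call $\tau=1/(1-\gamma)$ his *patience*. The *truthful* buyer accepts exactly when $v(x_t)\ge p_t$, which is optimal for $\gamma=0$.

The strategic regret is
$$\mathtt{SRegret}(T,\mathcal A,v,\gamma,D)=\sup\ \mathbb E\sum_{t=1}^T(v(x_t)-a_tp_t).$$
The supremum is over the buyer's optimal strategies, so ties are broken against the seller. The minimax regrets for known and unknown $D$ are
$$R_\gamma(T,\mathcal F,D)=\inf_{\mathcal A}\sup_{v\in\mathcal F}\mathtt{SRegret},\qquad R_\gamma(T,\mathcal F)=\inf_{\mathcal A}\sup_{v\in\mathcal F,\,D}\mathtt{SRegret}.$$

The buyer is the one of Drutsa (2020). There are two differences in the setup. Our seller may randomize, and the contexts really follow the buyer's belief $D$, as in Amin et al. (2014). We return to worst-case sequences in Sec. 6.2.

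Throughout, $T\ge8$ and $\tau\le T$. One round contributes at most $1$ to the regret. Our upper bounds remain valid if the game ends before round $T$. The notation $\tilde\Theta$ hides powers of $\log T$. We make the usual measurability assumptions on classes and selections.

## 3. Related Work and Background

**Related Work.** Pricing against a discounting buyer was studied without contexts by Amin et al. (2013), Mohri & Munoz (2014) and Drutsa (2017). For linear valuations, Amin et al. (2014) obtained regret $\tilde O(T^{2/3})$, and Zhiyanov & Drutsa (2020) obtained $O(\log^2T)$. Haghtalab et al. (2022) gave a general reduction to nearly myopic agents by delaying the use of feedback. Our Lemma 1 is a version of their argument. These works aim to limit the damage done by foresight.

Several ideas that we use have precedents in mechanism design. Eliciting values with a random price goes back to Becker et al. (1964). Closest in spirit is the work of Tang et al. (2026), where a seller with one sample uses the buyer's knowledge of the value distribution in a one-shot mechanism. Zuo (2026) studies menus and direct reports for a single unknown value. In our setting the unknown object is a function, and the seller must build the means of reporting out of purchase decisions. The resulting channel has a state known to the sender (Shannon, 1958), and we use standard random coding on it.

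Linking many purchases to extract surplus is due to Jackson & Sonnenschein (2007), among others; see Balseiro et al. (2018) for a dynamic version with a known distribution. Vanunts & Drutsa (2019) study how differences in patience affect Bayesian revenue. Our subscriptions bring linking to the problem of learning an unknown valuation function.

**Background on Pricing Algorithms.** Against a truthful buyer, linear valuations admit regret $O(\log\log T)$ in fixed dimension, but small covering numbers do not imply small pricing regret (Liu et al., 2021). The obstacle is that of apple tasting (Helmbold et al., 2000; Raman et al., 2024): searching for a rare valuable good costs many sales. We recall the argument for comparison.

**Proposition 1.** *Let $m\le T/8$, and let $B_1,\dots,B_m$ be disjoint sets of $D$-measure $1/m$. Suppose that $\mathcal F$ contains, up to null sets, $v_0\equiv c\ge1/2$ and all $v_i=c+\eta\mathbb I_{B_i}$, where $\eta>0$. Against the truthful buyer, every algorithm has regret at least $\frac18\min\{m,\eta T/m\}$ on one of these valuations.*

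*Proof.* Let $Z$ be the number of rejections under $v_0$. If $\mathbb EZ>m/4$, the regret under $v_0$ exceeds $m/8$. Suppose otherwise. Each $B_i$ is visited fewer than $T/(2m)$ times with probability at most $1/e$. So, in expectation, at least $m/4$ of the sets receive at least $T/(2m)$ visits and no rejection. For such a set, the play under $v_i$ with the same contexts and coins is identical, and each visit loses at least $\eta$. Now average over $i$. □

For a constant plus a jump on one unknown interval of $[0,1]$, this gives $\Omega(\sqrt T)$ under uniform contexts. For the Lipschitz tents $c+(\eta-\|x-z\|_\infty)_+$, a grid of spacing $\eta\asymp T^{-1/(2d+1)}$ gives $\Omega(T^{d/(2d+1)})$. Both classes have finite pseudo-dimension.

## 4. Instruments that Use the Buyer's Foresight

### 4.1. Auxiliary Definitions

The *pseudo-dimension* of $\mathcal F$ is the VC dimension of the sets $\{(x,p):f(x)\ge p\}$, $f\in\mathcal F$. Besides the Hoeffding and Chernoff inequalities, we use three standard facts.

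- **(F1)** A family of VC dimension at most $k$ has at most $(m+1)^k$ traces on $m$ points (Sauer's lemma).
- **(F2)** Suppose a family has at most $\Pi$ traces on any $2m$ points, and let $\delta\le1/8$. With probability at least $1-\delta$, every member that contains none of $m$ independent samples has measure at most $(2/m)\log_2(2\Pi/\delta)$ (Blumer et al., 1989).
- **(F3)** For $m\ge8$, there are at least $2^{m/8}$ binary strings of length $m$ at pairwise Hamming distance at least $m/8$ (Tsybakov, 2009, Lemma 2.9).

**Definition 1.** A *$\xi$-pause* consists of $r=\lceil\tau\ln(\tau/\xi)\rceil$ rounds with price $1$.

The buyer gains nothing during a pause. Since $\gamma^r\tau\le\xi$, the optimal surplus from all rounds after it is worth between $0$ and $\xi$ in any round before it.

**Lemma 1.** *Suppose the prices in a block of rounds do not depend on decisions made in the block, and a $\xi$-pause follows. Then the buyer is $\xi$-truthful in the block: he accepts if $v(x_t)>p_t+\xi$ and rejects if $v(x_t)<p_t-\xi$. This also holds if the horizon cuts the block or the pause.*

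*Proof.* Let $S$ be the expected discounted sum of $(v(x_s)-p_s)_+$ over the later rounds of the block. After either decision, the optimal discounted continuation lies in $[S,S+\xi]$. □

### 4.2. Consultation of the Buyer

**Definition 2.** A *$(\beta,\mu)$-carrier* is a possibly randomized price rule $h$ such that $\mathbb P(|v(x)-h(x)|\le\mu)\ge\beta$ for $x\sim D$.

Fix an integer $N\ge2$. A *policy* is a map $g:\mathbb X\to\{0,1/N,\dots,1\}$. For $f:\mathbb X\to[0,1]$, we write $\bar f=\lfloor Nf\rfloor/N$. With expectations over $x\sim D$, define
$$\mathrm{Rev}(g)=\mathbb E\big[g\,\mathbb I\{v\ge g\}\big],\qquad \Gamma(g)=N\,\mathbb E\big[(v-g+g/N)_+-(v-g)_+\big].$$
Comparing the integrands gives
$$\mathrm{Rev}(g)\ \le\ \Gamma(g)\ \le\ \mathbb E\big[g\,\mathbb I\{v>g-1/N\}\big]\ \le\ 1.\tag{1}$$

**Definition 3.** A *consultation* with a finite list $G$ of policies, a price rule $h$ and a length $n$ has three steps.

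1. **Message.** For $n$ rounds, post $h(x_t)$ and publish an independent fair bit $b_t(g)$ for each $g\in G$. The *score* of $g$ is the number of rounds with $a_t=b_t(g)$. Let $\hat g$ have the highest score, with ties broken in a fixed order.
2. **Coupon.** In the next round, draw $P$ uniformly from $\{1/N,\dots,1\}$. Post $(1-1/N)P$ if $P=\hat g(x_t)$, and post $P$ otherwise.
3. **Pause.** Make an $N^{-3}$-pause.

To *exploit* a policy $g$ is to post $(g(x_t)-2/N)_+$ during a block that is followed by a $1/N$-pause.

**Proposition 2.** *Let $\gamma\in(0,1)$. Suppose that $h$ is a $(\beta,\mu)$-carrier,*
$$n\ge8\beta^{-2}\ln(N|G|),\qquad \tau\mu\le\gamma^nN^{-3},\tag{2}$$
*and the consultation ends within the horizon. Whatever the algorithm does afterwards, every optimal strategy satisfies*
$$\mathbb E\,\Gamma(\hat g)\ge\max_{g\in G}\mathrm{Rev}(g)-3/N.$$
*Each subsequent round that exploits $\hat g$ has expected revenue at least $\max_{g\in G}\mathrm{Rev}(g)-5/N$.*

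*Proof.* Condition on the earlier history, and discount to the first message round. Let $S$ be the expected discounted surplus of a truthful buyer who faces $h$ for $n$ rounds and then the unreduced price $P$. The number $S$ does not depend on the buyer's strategy.

Given $\hat g$, the price reduction raises the expectation of $(v(x_t)-p_t)_+$ in the coupon round by exactly $N^{-2}\Gamma(\hat g)$. Hence an optimal strategy earns at most
$$S+\gamma^n\big(N^{-2}\,\mathbb E\Gamma(\hat g)+N^{-3}\big).\tag{3}$$

Let $g^*$ maximize $\mathrm{Rev}$ on $G$, and consider the following *reference strategy*. In a message round with $|v(x_t)-p_t|\le\mu$, play $a_t=b_t(g^*)$. In the other message rounds and in the coupon round, be truthful. Afterwards, always reject.

Under this strategy the message rounds are independent. Each adds one to the score of $g^*$ with probability at least $(1+\beta)/2$, and to any other given score with probability $1/2$. By Hoeffding's inequality, with probability at least $1-|G|e^{-n\beta^2/8}\ge1-1/N$, the policy $g^*$ is the only one with score above $n(1/2+\beta/4)$. Each message round loses at most $\mu$ relative to truthful play. So the reference strategy earns at least
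$$S-\tau\mu+\gamma^nN^{-2}(1-1/N)\Gamma(g^*).\tag{4}$$
Optimality implies that (3) is at least (4). Cancel $S$, divide by $\gamma^nN^{-2}$, and use (1) and (2). This proves the first claim.

By Lemma 1, a round that exploits $g$ earns at least
$$(g(x_t)-2/N)\,\mathbb I\{v(x_t)>g(x_t)-1/N\}.\tag{5}$$
By (1), the expectation of (5) is at least $\Gamma(g)-2/N$. The second claim follows. □

The buyer knows that $\hat g$ will be used against him. He still names a good policy, because the coupon comes before the pause and the loss comes after it.

### 4.3. Construction of a Carrier

A carrier must be very precise, but it may be wrong on half of the contexts. This makes it much cheaper to learn than a good policy.

Let $\mathcal F$ have pseudo-dimension at most $k\ge1$, and let $J$ be an integer with $\ln T\le J\le T$. Put
$$m=\lceil4J\log_2(2JT(2T+1)^k)\rceil,\qquad \xi=3^{-J}/(2T^2).$$
Start from the functions $u_0\equiv0$ and $w_0\equiv1$. Stage $j=0,\dots,J-1$ is as follows.

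1. Draw $\omega_j$ uniformly from $[1/3,2/3]$, and set $\pi_j=u_j+\omega_j(w_j-u_j)$.
2. Post $\pi_j(x_t)$ for $m$ rounds, then make a $\xi$-pause.
3. Choose $f_j\in\mathcal F$ with $\mathbb I\{f_j(x_t)\ge\pi_j(x_t)\}=a_t$ in these $m$ rounds. Choose arbitrarily if there is none.
4. Set $(u_{j+1},w_{j+1})=(\pi_j,w_j)$ where $f_j\ge\pi_j$, and $(u_{j+1},w_{j+1})=(u_j,\pi_j)$ elsewhere.

**Proposition 3.** *The construction takes $O(J^2(k\log T+\tau))$ rounds. If it ends within the horizon, then $u_J$ is a $(1/2,(2/3)^J)$-carrier with probability at least $1-2/T$.*

*Proof.* We have $m=O(Jk\log T)$, and each pause has length $O(\tau J)$. This gives the number of rounds.

The function $w_j-u_j$ is a constant in $[3^{-j},(2/3)^j]$. Fix a round $t$ of stage $j$. Given $x_t$ and the history before the stage, the price is uniform on an interval of length at least $3^{-J}$. It therefore lies within $\xi$ of $v(x_t)$ with probability at most $T^{-2}$. By Lemma 1, with probability at least $1-1/T$ all answers are exactly truthful. In that case $v$ itself is a valid choice in step 3.

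Given $\pi_j$, consider the error sets
$$\{x:\mathbb I\{f(x)\ge\pi_j(x)\}\ne\mathbb I\{v(x)\ge\pi_j(x)\}\},\qquad f\in\mathcal F.$$
They have VC dimension at most $k$, and $m\le T$. Apply (F1) and (F2) with $\delta=1/(JT)$ in each stage. Outside a further event of probability $1/T$, every $f_j$ has an error set of measure at most $1/(2J)$. Off the union of these $J$ sets, induction gives $u_j\le v\le w_j$ for all $j$. □

### 4.4. Subscriptions

A patient buyer will overpay for one good to keep access to later goods. The seller can therefore charge for the average of her estimation error without learning it pointwise.

Fix $\varepsilon\in(0,1]$, and put $\sigma=16\varepsilon/\tau$ and $\xi=\varepsilon/(8\tau)$. Let $A\subseteq\mathbb X$ and $u\ge0$ satisfy $0\le v-u\le\varepsilon$ on $A$. Write $\alpha=D(A)$ and, if $\alpha>0$, $\bar q=\mathbb E[v-u\mid x\in A]$.

**Definition 4.** A *subscription* with markup $q\in[0,\varepsilon]$ is a block of $\ell$ rounds followed by a $\xi$-pause. A good $x\in A$ costs $u(x)+q$ until the buyer first rejects such a good. This *cancels* the subscription, and goods in $A$ then cost $1$. Goods outside $A$ are priced by a function fixed at the start of the block.

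If the horizon cuts the block, $\ell$ denotes its actual length.

**Proposition 4.** *The buyer is $\xi$-truthful on goods outside $A$. If $\alpha\ge1/2$ and $\gamma\ge1/2$, then also:*

*(a) if $q\le\bar q-\sigma$, he does not cancel in any round $i\le\ell-\tau$ of the block;*

*(b) if $q\ge\bar q+\sigma$, he cancels an active subscription with conditional probability at least $1/\tau$ in each round.*

*Proof.* Decisions outside $A$ affect no price before the pause ends, so the argument of Lemma 1 applies to them.

Let $W_i$ be the largest discounted surplus obtainable from goods in $A$ in rounds $i,\dots,\ell$, starting with an active subscription. Then $W_{\ell+1}=0$ and
$$W_i=(1-\alpha)\gamma W_{i+1}+\mathbb E[\mathbb I_A\,(Y_i)_+],\qquad Y_i=v-u-q+\gamma W_{i+1}.$$
Also $W_i\ge W_{i+1}\ge0$, because the buyer may cancel early. The rounds after the pause are worth between $0$ and $\xi$. So, for $x\in A$, he accepts if $Y_i(x)>\xi$ and cancels if $Y_i(x)<-\xi$.

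(a) Always accepting shows that
$$W_{i+1}\ge\alpha(\bar q-q)\tau(1-\gamma^{\ell-i})\ge\sigma\tau/4=4\varepsilon.$$
Hence $Y_i\ge-\varepsilon+2\varepsilon>\xi$ on $A$.

(b) On $A$ we have $Y_i\ge-\varepsilon$, so $(Y_i)_+\le Y_i+\xi+\varepsilon\mathbb I\{Y_i<-\xi\}$. With $\theta_i=D(A\cap\{Y_i<-\xi\})$, this gives
$$0\le W_i-\gamma W_{i+1}\le\alpha(\bar q-q)+\xi+\varepsilon\theta_i.$$
Thus $\varepsilon\theta_i\ge\sigma/2-\xi\ge\varepsilon/\tau$. □

## 5. Pricing Algorithms and Their Optimality

### 5.1. Consult-and-Exploit Pricing

Let $\mathcal F$ have pseudo-dimension at most $k\ge1$, and let $\lambda=\ln(1/\gamma)$. *Consult-and-Exploit Pricing* (CEP) uses the parameters
$$N=T,\qquad n=\lceil32\ln(T(T^2+1)^k)\rceil,\qquad J=\Big\lceil\frac{\lambda n+4\ln T}{\ln(3/2)}\Big\rceil.$$
It first builds $h=u_J$ as in Sec. 4.3, and then works in epochs. An epoch that starts after $t$ rounds has three steps.

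1. Form a list $G_t$ with one policy $\bar f$ for each pattern $(\bar f(x_1),\dots,\bar f(x_t))$, $f\in\mathcal F$.
2. Hold a consultation with $G_t$, $h$ and $n$.
3. Exploit the resulting policy for $t$ rounds.

**Theorem 1.** *For every $\gamma\in(0,1)$, every $D$ and every $v\in\mathcal F$,*
$$\mathtt{SRegret}(T,\mathrm{CEP},v,\gamma,D)\le C\,(1+\lambda k)^2\,(k\log T+\tau)\log^2T,\tag{6}$$
*where $C$ is an absolute constant. CEP does not use $D$. The bound also holds if $\tau$ and $\lambda$ are replaced by upper bounds on them, both in CEP and in (6).*

*Proof.* We have $\ln T\le J=O((1+\lambda k)\log T)$. If $J>T$, then (6) is trivial. Otherwise, by Prop. 3, the number of rounds spent on the carrier is within (6). We may assume that this construction finishes.

The schedule of the epochs is deterministic. Elapsed time at least doubles in each epoch, so there are $O(\log T)$ of them. Each has $O((k+\tau)\log T)$ message, coupon and pause rounds. It remains to bound the regret of exploitation.

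The value $\bar f(x)$ is determined by the $N$ bits $\mathbb I\{f(x)\ge i/N\}$. By (F1), the rounded class has at most $(sN+1)^k$ patterns on $s$ contexts. In particular, $|G_t|\le(T^2+1)^k$. With $\beta=1/2$ and $\mu=(2/3)^J\le\gamma^nT^{-4}$, both conditions in (2) hold.

The same count shows that the sets $\{\bar f\ne\bar v\}$ have at most $(2T^2+1)^k$ traces on $2t$ points. Some $g\in G_t$ agrees with $\bar v$ on $x_1,\dots,x_t$. By (F2), with probability at least $1-1/T$ it satisfies $D(g\ne\bar v)=O(k\log T/t)$. Then
$$\mathrm{Rev}(g)\ge\mathbb Ev-1/N-O(k\log T/t).$$

With probability at least $1-3/T$, this inequality holds and $h$ is a $(1/2,\mu)$-carrier. Both events are determined before the epoch starts. When they hold, Prop. 2 bounds the expected regret of the $t$ exploitation rounds by $6t/N+O(k\log T)$. Their failure adds at most $3$. All epochs together thus cost $O((k+\tau)\log^2T)$. □

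For fixed $k$ and $\gamma$, the regret is $O(\log^3T)$. Prop. 1 shows that this is impossible at $\gamma=0$, with the same random contexts.

### 5.2. A Lower Bound for Strategic Buyers

Let $H(\varepsilon)$ be the natural logarithm of the largest number of functions in $\mathcal F$ whose pairwise $L^1(D)$-distances exceed $\varepsilon$. Define
$$\Psi(s)=\inf_{\varepsilon>0}\{H(\varepsilon)+\varepsilon s\}.$$
Write $s_t=a_t(v(x_t)-p_t)$. The regret equals
$$\mathbb E\sum_t(1-a_t)v(x_t)+\mathbb E\sum_ts_t.\tag{7}$$
A strategic buyer may overpay, so terms in the second sum can cancel. The next lemma limits the cancellation. Let $U_t\ge0$ be the buyer's optimal continuation surplus before $x_t$ is drawn, with $U_{T+1}=0$.

**Lemma 2.** *Every optimal strategy satisfies $\mathbb E\sum_ts_t\ge U_1$ and $\mathbb E\sum_t|s_t|\le2\tau\,\mathbb E\sum_ts_t$.*

*Proof.* The variable $s_t+\gamma U_{t+1}$ has mean $\mathbb EU_t$. It is nonnegative, because the buyer could reject forever. Hence $\mathbb E|s_t|\le\mathbb EU_t+\gamma\mathbb EU_{t+1}$, and
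$$\mathbb E\sum_ts_t=U_1+(1-\gamma)\sum_{t\ge2}\mathbb EU_t.$$
Both claims follow. □

**Theorem 2.** *Let the functions in $\mathcal F$ take values in $[c,1]$, where $c>0$. For every $\gamma\in[0,1)$,*
$$R_\gamma(T,\mathcal F,D)\ge\frac{c\,\Psi(T/\tau)}{80\ln(T+1)}-1.$$
*Moreover, $R_\gamma(T,\mathcal F,D)\ge\tau/7$ for any class that contains the constants $1/2$ and $1$.*

The second bound is essentially due to Amin et al. (2013).

*Proof.* Suppose an algorithm has regret at most $R$ on all of $\mathcal F$. By (7) and Lemma 2, $R\ge0$. So we may assume that $\psi=\Psi(T/\tau)\ge80$ and $R\le c\psi/80$.

Put $\varepsilon=\tau\psi/(2T)$. The definition of $\Psi$ gives $H(\varepsilon)\ge\psi/2$. Choose $M=\lfloor e^{\psi/16}/4\rfloor\ge e^{\psi/16}/8$ valuations at pairwise distance above $\varepsilon$. Fix an optimal strategy for each, and run all $M$ games with the same contexts and coins. Call a valuation $v$ *typical* if:

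- its buyer rejects at most $4R/c$ times;
- its game has $\sum_t|s_t|\le8\tau R$;
- $\sum_t|v(x_t)-v'(x_t)|>\varepsilon T/2$ for each other chosen $v'$.

Each of the first two conditions fails with probability at most $1/4$, by (7), Lemma 2 and Markov's inequality. The third fails with probability at most $Me^{-\varepsilon T/8}\le1/4$, by Chernoff's inequality. So some realization has at least $M/4$ typical valuations.

Suppose two typical valuations produce the same decisions. Then they face the same prices. Treating rejected and accepted rounds separately, we get
$$\sum_t|v(x_t)-v'(x_t)|\le4R/c+16\tau R\le20\tau R/c\le\varepsilon T/2,$$
which is a contradiction. Thus typical valuations have distinct decision strings, each with at most $4R/c$ zeros. Therefore $M/4\le(T+1)^{4R/c}$, and so
$$\psi/16-\ln32\le(4R/c)\ln(T+1).$$
This implies the first bound.

For the second, the buyer with $v\equiv1/2$ rejects at most $2R$ times in expectation. By imitating him, the buyer with $v\equiv1$ earns at least $\frac12(\sum_{t\le T}\gamma^{t-1}-2R)$. By (7) and Lemma 2, this is at most $R$. Hence $R\ge(1-1/e)\tau/4\ge\tau/7$. □

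If $\tau\ge\max\{2,k\}$, then $\lambda k\le2$. In this range, Th. 1 and Th. 2 give minimax regret $\tilde\Theta(\tau)$ for every class of pseudo-dimension $k$ that contains these two constants.

### 5.3. Classes with Finitely Many Values

Suppose all values lie in a known set $V\subset(0,1]$ with $K\ge2$ elements and smallest gap $\Delta$. The dependence of the value on the context may be arbitrary. A price drawn uniformly from $V$ is then a $(1/K,0)$-carrier, and no learning is needed to obtain it.

**Theorem 3.** *There are constants $c_V,C_V>0$, depending only on $V$, such that for every such class, every $D$ and every $\gamma\in(0,1)$,*
$$\frac{c_V\,\Psi(T)}{\tau\log T}-1\ \le\ R_\gamma(T,\mathcal F,D)\ \le\ C_V\big(\Psi(T)+\tau\log T\big).$$

*Proof.* The lower bound follows from Th. 2 and the inequality $\Psi(T/\tau)\ge\Psi(T)/\tau$.

For the upper bound, fix $\varepsilon$ with $H(\varepsilon)<\infty$, and take a largest subset of $\mathcal F$ with pairwise distances above $\varepsilon$. One of its members $f$ is within $\varepsilon$ of $v$, so $D(f\ne v)\le\varepsilon/\Delta$. Let $N=T$, and let $G$ consist of the rounded members. Then $\mathrm{Rev}(\bar f)\ge\mathbb Ev-\varepsilon/\Delta-1/N$.

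Hold one consultation with the uniform carrier and $n=\lceil8K^2\ln(N|G|)\rceil$. Then exploit $\hat g$ until the end. By Prop. 2, the regret is
$$O\big(K^2(H(\varepsilon)+\log T)+\tau\log T\big)+\varepsilon T/\Delta.$$
Take the infimum over $\varepsilon$. □

For unknown $D$ and fixed $\gamma\in(0,1)$, these classes obey a dichotomy. If the pseudo-dimension is finite, then $R_\gamma(T,\mathcal F)=O(\log^3T)$. If it is infinite, let $D$ be uniform on the contexts of $T$ shattered pairs. Then (F3) gives $\Psi(T)=\Omega(T)$, so $R_\gamma(T,\mathcal F)=\Omega(T/\log T)$. Intermediate rates such as $\sqrt T$ do not occur.

### 5.4. Lipschitz Valuations

Let $\mathrm{Lip}_L$ be the class of functions $[0,1]^d\to[0,1]$ that are $L$-Lipschitz in the $\ell_\infty$-norm. We define a deterministic algorithm, *Subscription Search*. Set
$$\varepsilon=(\tau/T)^{1/(d+1)},\qquad I=\lceil\log_2(2/\varepsilon)\rceil,$$
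and take $\sigma$ and $\xi$ from Sec. 4.4. Split the cube into $B=\lceil8L/\varepsilon\rceil^d$ equal cells. Each cell keeps an interval, initially $[0,1]$, and is *settled* once this interval has length at most $\varepsilon$.

At the start of epoch $j=0,1,\dots$, let $A$ be the union of the settled cells. Let $u(x)$ be the lower endpoint of the interval of the cell containing $x$. The epoch has two steps.

1. **Search.** Start with $[q_-,q_+]=[0,\varepsilon]$. While $q_+-q_->\sigma$, offer a test subscription with markup $q=(q_-+q_+)/2$, length $\lceil2\tau\ln T\rceil+\lceil\tau\rceil$, and price $1$ outside $A$. If it is cancelled in its first $\lceil2\tau\ln T\rceil$ rounds, set $q_+=q$. Otherwise set $q_-=q$. Finally, put $q^*=q_--2\sigma$.
2. **Sale.** Run $I$ blocks of length $2^j$, each followed by a $\xi$-pause. If $q^*\ge0$, each block is a subscription with markup $q^*$. Otherwise, goods in $A$ cost $(u-2\xi)_+$, with no cancellation. A good outside $A$ costs the midpoint of its cell's interval.

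After each sale block, every visited unsettled cell is updated from its first answer in that block. An acceptance at price $p$ raises the lower endpoint to $p-\varepsilon/4$. A rejection lowers the upper endpoint to $p+\varepsilon/4$.

**Theorem 4.** *For $d\ge1$ and $L>0$, there are $c,C>0$, depending only on $d$ and $L$, such that for all $1\le\tau\le T$,*
$$c\left(\frac{(T/\tau)^{d/(d+1)}}{\log T}+\tau\right)\le R_\gamma(T,\mathrm{Lip}_L)\le C\left((T/\tau)^{d/(d+1)}+\tau\right)\log^3T.$$

*Proof.* For the lower bound, take uniform $D$. Place tents of height $\Theta(1/m)$ above the constant $1/2$ on subsets of a grid of $m^d$ cells. By (F3), the Lipschitz functions with values in $[1/2,1]$ have $H(\eta)=\Omega(\eta^{-d})$ for small $\eta$. So $\Psi(s)=\Omega(s^{d/(d+1)})$ for $s\ge1$, and the two parts of Th. 2 give the claim.

For the upper bound, we analyze Subscription Search.

*Cells.* The valuation varies by at most $\varepsilon/8$ on a cell. The answers used in updates are $\xi$-truthful, and $\xi\le\varepsilon/8$. Hence each interval always contains the range of $v$ on its cell. An update changes the length from $y$ to $y/2+\varepsilon/4$, so $I$ updates settle a cell.

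A cell of mass $\rho$ is unsettled after epoch $j$ only if one of the $I$ sale blocks misses it. This has probability at most $I\exp(-\rho2^j)$. Since $\rho\exp(-\rho2^j)\le2^{-j}$, the mass $\alpha_j$ of $A$ in epoch $j$ satisfies
$$\mathbb E(1-\alpha_j)\le IB\,2^{1-j}.\tag{8}$$

*Search.* An epoch has at most $\log_2\tau$ tests, and none if $\tau\le16$. In particular, subscriptions are used only when $\gamma\ge1/2$. Suppose $\alpha_j\ge1/2$. By Prop. 4, a test with $q\le\bar q-\sigma$ always sets $q_-=q$. A test with $q\ge\bar q+\sigma$ does so with probability at most $T^{-2}$. So, except with probability $1/T$, the inequalities $q_--\sigma\le\bar q\le q_++\sigma$ hold throughout. At the end they give
$$\bar q-4\sigma\le q^*\le\bar q-\sigma.$$

*Sale.* Assume these inequalities, and set aside the last $\lceil\tau\rceil$ rounds of each block. If $q^*\ge0$, Prop. 4(a) shows that all goods in $A$ are sold, with average loss at most $4\sigma$. If $q^*<0$, then $\bar q\le4\sigma$, and Lemma 1 bounds the average loss on $A$ by $\bar q+2\xi\le5\sigma$. Each remaining sale round thus has expected regret at most $5\sigma+2(1-\alpha_j)$. This bound is trivially true when $\alpha_j<1/2$.

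*Total.* In each epoch, the tests, pauses and rounds set aside cost $O(\tau\log^2T)$. Search failures cost at most $1$ in expectation. By (8), the terms $2(1-\alpha_j)$ sum to at most $4I^2B$ in expectation. There are $O(\log T)$ epochs, so the regret is
$$O\big((\tau+B)\log^3T+\sigma T\big).$$
Both $B$ and $\sigma T$ are $O((T/\tau)^{d/(d+1)})$. □

At $\tau=1$, this is the truthful rate $\tilde\Theta(T^{d/(d+1)})$, so random contexts alone do not improve the exponent. The rate then decreases with patience until $\tau=T^{d/(2d+1)}$. There it equals $\tilde\Theta(T^{d/(2d+1)})$, which is $o(\sqrt T)$ for every $d$.

## 6. Extensions and Discussion

### 6.1. Unknown Horizon, Model and Discount

Run CEP afresh on consecutive periods of lengths $T_i=2^{2^i}$, $i\ge2$. Each period ignores the earlier history, so the buyer's problem separates across periods. The bounds (6) grow geometrically in $i$, and the last period has $T_i\le T^2$. Hence (6) holds without knowledge of the horizon. The same device removes the other inputs.

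**Corollary 1.** *Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ have finite pseudo-dimensions. One algorithm has regret at most*
$$C_0+O\big(\log^3T\,(\log\log T)^5\big)$$
*for all $T\ge8$, all $D$, all $\gamma\in(0,1)$ and all $v\in\bigcup_j\mathcal F_j$. For a given sequence of classes, $C_0$ depends only on $\gamma$ and on the first index $j$ with $v\in\mathcal F_j$.*

*Proof.* In period $i$, use the last of $\mathcal F_1,\dots,\mathcal F_i$ with pseudo-dimension at most $i$, and price arbitrarily if there is none. Use $i$ as the bound on $k$, $\tau$ and $\lambda$. From some period on, these bounds are valid and the class contains $v$. Earlier periods cost at most their total length. By Th. 1, each later period costs $O(i^5\log^3T_i)$. □

Semialgebraic functions of bounded description complexity have finite pseudo-dimension (Goldberg & Jerrum, 1995). So Cor. 1 covers all semialgebraic valuations on $[0,1]^d$ at once. For random contexts, it resolves both difficulties raised by Drutsa (2020) within this family: the unknown parametric model and the unknown positions of jumps.

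### 6.2. Worst-Case Context Sequences

In Drutsa (2020), the realized contexts are arbitrary, and $D$ is only the buyer's belief. The worst case there includes beliefs that rule out the goods that actually arrive, so Th. 4 does not contradict that paper. The exponential gap survives if the belief rules out no good.

**Proposition 5.** *Let $\mathbb X$ and $\mathcal F$ be finite, with values in a set $V$ as in Sec. 5.3, and let $\gamma\in(0,1)$. Suppose the seller knows only that the belief gives each context mass at least $\rho>0$. Put $N=\lceil\max\{T/\rho,2/\Delta\}\rceil$. Some algorithm has expected regret $O(K^2\log(N|\mathcal F|)+\tau\log N)$ on every fixed sequence $x_1,\dots,x_T$.*

*Proof.* Consult once with the rounded class, the uniform carrier and $n=\lceil8K^2\ln(N|\mathcal F|)\rceil$. Then exploit $\hat g$ until the end. After the message, the buyer's continuation value has the form
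$$F(\hat g)=S'+N^{-2}\Gamma(\hat g)+\theta(\hat g),$$
where $S'$ is constant and $0\le\theta\le N^{-3}$. Thus $F$ varies by less than $\Delta$.

By backward induction, he is truthful in each message round with $p_t\ne v(x_t)$. In the other message rounds he maximizes the expected value of $F(\hat g)$. This is a control problem on the vector of scores. Whatever $x_t$ is, with probability $1/K$ he chooses the increment from a uniform bit vector and its complement. Otherwise the increment is a uniform bit vector. So the optimal value of $\mathbb EF(\hat g)$ is attained along every context sequence.

Comparison with the reference strategy for $\bar v$ now gives, on every sequence,
$$\mathbb E\Gamma(\hat g)\ge\Gamma(\bar v)-2/N\ge\mathbb E_Dv-3/N.$$
By (5), the regret of an exploitation round at $x$ is at most
$$l(x)=v(x)-(\hat g(x)-2/N)\,\mathbb I\{v(x)>\hat g(x)-1/N\}\ \ge0.$$
By (1), $\mathbb E\,\mathbb E_D\,l\le5/N$. Hence $\mathbb E\max_xl(x)\le5/(N\rho)\le5/T$, and exploitation costs at most $5$. □

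For the class of Prop. 1 on about $\sqrt T$ points and a fixed $\gamma\in(0,1)$, this gives $O(\log T)$. The truthful buyer forces $\Omega(\sqrt T)$.

### 6.3. On Efficient Implementation

The lists used by CEP can be very large. For finitely many values, the seller need not enumerate her list. Let $v:\{0,1\}^d\to\{1/2,1\}$ be computed by a circuit with an $s$-bit description, and let $N=T$. Give each bit $\lceil8\ln(sT)\rceil$ message rounds with the uniform carrier. In each round, publish one fair bit $b_t$. Decode each description bit as the majority of its values $a_t\oplus b_t$.

A buyer who sends the desired bit whenever he is indifferent makes each reading correct with probability $3/4$. He therefore transmits his circuit with probability at least $1-1/T$. The proof of Prop. 2 uses no other property of the decoder. So a *polynomial-time* seller has regret $O((s+\tau)\log(sT))$ for every $\gamma\in(0,1)$.

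Against the truthful buyer, this is impossible if pseudorandom functions exist (Goldreich et al., 1986). For a uniformly random valuation and a new context, any price earns at most $1/2$ in expectation, while the mean value is $3/4$. The regret of a polynomial-time seller can be evaluated with oracle access to $v$. So, for uniform contexts and $T$ polynomial in $d$, it remains at least $T/4-o(1)$ for pseudorandom valuations. The consultation avoids this barrier by moving the computation to the buyer, in the spirit of Conitzer & Sandholm (2004).

### 6.4. Limits of the Results

The coupon is a small incentive, so a consultation needs an accurately optimizing buyer. Exact optimality is not required. If his strategy is within $\zeta$ of optimal after every history, Lemma 1 holds with $\xi+\zeta$, and Prop. 2 loses an additional $\zeta N^2\gamma^{-n}$. After halving the pause tolerances, Th. 1 therefore holds for $\zeta\le T^{-C(1+\lambda k)}$, with $C$ an absolute constant. We make no claim for buyers with constant optimization error.

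Our bounds leave logarithmic gaps. We have not determined the best dependence on $k$ when $\tau<k$, or on $\tau$ in Th. 3. We also do not characterize which real-valued classes attain the entropy bound of Th. 2.

## 7. Conclusions

We showed that a buyer's foresight can be a resource for the seller in repeated contextual auctions. With random contexts and any fixed discount in $(0,1)$, every class of finite pseudo-dimension has polylogarithmic regret, and the regret of every finite-valued class is determined by its entropy up to logarithms. For Lipschitz valuations, patience $\tau$ divides the effective horizon by $\tau$, at an additive cost of order $\tau$. In each case the seller can do much better than against a truthful buyer, so lower bounds for strategic buyers need their own proofs.
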